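# One-Factor Discount Rates Maximise the Value of Unrestricted Consumption under Bounds on the Forward Rate Volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a household or company that consumes without restriction until ruin. Its wealth is a linear function of time or a Brownian motion, has non-negative drift and is independent of the discount rate. The discount rate may have any number of factors and need not be Markov or Gaussian. We compare it with a benchmark, a smooth non-degenerate one-dimensional diffusion satisfying a moment condition.

Suppose that the forward rates are continuous, start no lower than the benchmark ones, and that none is more volatile than the benchmark forward rate of the same maturity at the same level. Then the benchmark has the larger value function, whatever the correlations between maturities. If the initial curves agree, it also gives the larger price of every Bermudan payer swaption with a non-negative fixed rate. For an Ornstein–Uhlenbeck benchmark, bounds on the accumulated variances suffice. The proof decomposes the one-factor value exactly into options on single forward rates.

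*2010 Mathematical Subject Classification:* Primary 93E20; Secondary 60G40, 91G30.

## 1 Introduction

Irving Fisher described interest as determined by "impatience to spend income and opportunity to invest it". When the interest rate is random, the decision to spend depends on a model for all its future values. In tractable consumption and dividend problems, this model typically has one factor. Eisenberg [6] found that a constant barrier for the rate is optimal under a linear wealth and an Ornstein–Uhlenbeck rate. For a Brownian wealth, the Ornstein–Uhlenbeck case was studied in [5], and the Cox–Ingersoll–Ross case was solved by Bandini et al. [2].

Yield curves, however, move in several directions. What does a one-factor solution say about a world with many factors? More factors could mean more opportunities to time a payment, and hence a larger value. This question is known from the debate on Bermudan swaptions. Longstaff et al. [14] reported large losses from one-factor exercise rules. Andersen and Andreasen [1] found numerically that a second factor typically lowers the price slightly.

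In the present paper, we determine the sign of the effect when the volatility of each forward rate is bounded separately. The benchmark is a smooth non-degenerate diffusion satisfying a moment condition. The competing model has continuous forward rates, none of which exceeds the local volatility of its benchmark counterpart. We prove the following.

* If the initial forward curve lies on or above the benchmark curve, the benchmark has the larger consumption value and, when this is finite, the larger marginal value of wealth (Theorem 4.3). The wealth is linear or Brownian, with non-negative drift, and is independent of the rate.
* If the initial curves agree, the benchmark has the larger Bermudan payer swaption prices for non-negative fixed rates (Theorem 3.3 and Remark 3.4).
* For an Ornstein–Uhlenbeck benchmark, it suffices to bound the accumulated variances. The value function of the problem in [6] is then the exact maximum over an infinite-dimensional class of models (Proposition 4.4). A Gaussian model with continuous non-vanishing volatility can be extremal in this sense for all the contracts of Section 2 only if its short rate is Markov (Proposition 4.6).

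We do not treat restricted consumption rates, receiver swaptions, or a wealth correlated with the rate. Our calibration also differs from the swaption calibration used in [1, 14].

Volatility comparison for one asset goes back to El Karoui et al. [8] and Hobson [9], and bounds on accumulated variance were used by Mykland [15]. Ekström and Tysk [7] compare bonds and European options in two one-factor short rate models. Hölzermann [10] treats European swaptions when the volatilities of given deterministic factors are uncertain. Multi-dimensional comparison results for control problems, such as [16], order covariance matrices in the positive semidefinite sense. That order is of no use here, since a matrix of rank one never dominates a matrix of higher rank.

Our main tool is a dynamic version of Jamshidian's decomposition of European bond options [11], which is related to the comonotonic bounds of actuarial science [4]. At each decision date, we move linear payments between maturities so that all the resulting options on single forward rates have the same exercise threshold. Payments that implement a given threshold also appear in Kruse and Strack [13]. The link between the marginal value of a Brownian wealth and optimal stopping is due to De Angelis and Ekström [3]; we derive the discrete version that we need.

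Section 2 introduces the models and the volatility conditions. Section 3 contains the decomposition. In Section 4, we apply it to consumption and conclude with two examples.

## 2 The Model

Let $\{\mathcal F_t\}$ be a filtration satisfying the usual conditions, with $\mathcal F_0$ trivial. Let $\{\rho_t\}$ be a progressively measurable, locally integrable short rate and put $D_t=\exp(-\int_0^t\rho_s\,ds)$. We assume that $T\mapsto\mathbb E[D_T|\rho_T|]$ is finite and locally integrable. Then $\mathbb E[\sup_{t\le T}D_t]<\infty$.

Denote by $\mathbb E^T$ the expectation under the forward measure $Q^T$, which has density $D_T/\mathbb E[D_T]$. The bond prices and forward rates are
$$P(t,T)=\frac{\mathbb E[D_T|\mathcal F_t]}{D_t},\qquad f(t,T)=\mathbb E^T[\rho_T|\mathcal F_t].$$
We call $\rho$ a *model* if, in addition, each $Q^T$-martingale $f(\cdot,T)$ is continuous. This is automatic in a Brownian filtration. We always use versions that are jointly measurable in their parameters. Conditioning the identity $D_T=D_t-\int_t^TD_u\rho_u\,du$ on $\mathcal F_t$ gives
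$$P(t,T)=\exp\Big(-\int_t^Tf(t,u)\,du\Big).\tag{1}$$

The wealth is
$$X_t=x+\mu t+\eta B_t,\qquad x,\mu,\eta\ge0,$$
where $B$ is a Brownian motion independent of $\mathcal F_\infty$. A strategy $C$ is non-decreasing and right-continuous, with $C_{0-}=0$, and is adapted to the filtration generated by $\{\mathcal F_t\}$ and $B$. With $\mathcal E^C_t=\{X_s\ge C_s\text{ for all }s\le t\}$, the value function is
$$V(x)=\sup_C\mathbb E\Big[\int_{[0,\infty)}\mathbb 1_{\mathcal E^C_t}\,D_t\,dC_t\Big].$$
For $\eta=0$ this is the consumption problem of [6]. For $\eta>0$ it is the dividend problem with ruin.

A *contract* consists of dates $0=t_0<\dots<t_n=N$, coupons $\kappa_k\ge0$ and surrender values $g_k\ge0$. Its value is
$$Z_0=\sup_\tau\mathbb E\Big[\sum_{k=1}^{\tau}\kappa_kD_{t_k}+g_\tau D_{t_\tau}\Big],$$
where $\tau\in\{0,\dots,n\}$ runs over the stopping times of $\{\mathcal F_{t_k}\}$.

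### 2.1 The benchmark

The benchmark short rate solves
$$dr_t=\beta(t,r_t)\,dt+\sigma(t,r_t)\,dW_t$$
on an open interval $I$, which it never leaves. The coefficients are smooth and $\sigma>0$. With $e_{t,T}=\exp(-\int_t^Tr_s\,ds)$, we assume that for all $N<\infty$ and all compact $K\subset I$,
$$\sup\big\{\mathbb E_{t,r}[e_{t,T}^2(1+r_T^2)]:\ 0\le t\le T\le N,\ r\in K\big\}<\infty.\tag{2}$$
This covers the Vasicek, Hull–White and Black–Karasinski models with smooth coefficients, and the Cox–Ingersoll–Ross model under Feller's condition.

The benchmark values for $r_0=r$ are denoted by $\bar V(r,x)$ and $\bar Z_0(r)$. The benchmark bond prices and forward rates are
$$p(t,T,r)=\mathbb E_{t,r}[e_{t,T}],\qquad\varphi(t,T,r)=\mathbb E^T_{t,r}[r_T].$$

The diffusion depends continuously on its initial data, and (2) provides uniform integrability. Hence $p$ and $\varphi$ are continuous. The same is true of $(s,r)\mapsto\mathbb E^T_{s,r}[\ell(\varphi(t,T,r_t))]$ on $[0,t]\times I$, for $t<T$ and Lipschitz $\ell$.

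A continuous Feynman–Kac expectation is a smooth solution of its equation before the terminal date; see [12]. Dividing by $p$, we find that both $\varphi(\cdot,T,\cdot)$ and the last function solve
$$w_s+\Big(\beta+\sigma^2\frac{p_r}p\Big)w_r+\frac{\sigma^2}2w_{rr}=0.\tag{3}$$

**Lemma 2.1.** For $t<T$ we have $\varphi_r(t,T,r)>0$.

*Proof.* Take two independent copies of the rate, each under its $T$-forward measure, started at time $t$ from $r<r'$. The process $\varphi(s,T,r'_s)-\varphi(s,T,r_s)$ is a continuous martingale. It vanishes when the copies meet, and it is positive at $T$ if they have not met. Optional stopping gives $\varphi_r\ge0$.

By (3), $\varphi_r$ solves a linear parabolic equation. If it vanished at one point $(t,r)$, the strong maximum principle would give $\varphi_r=0$ on $[t,T)\times I$. This contradicts $\varphi(T,T,r)=r$. □

Thus $\varphi(t,T,\cdot)$ is a diffeomorphism from $I$ onto an open interval $J(t,T)$. Define the local volatility $\Sigma$ and the transition operator of a single forward rate by
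$$\Sigma\big(t,T,\varphi(t,T,r)\big)=\sigma(t,r)\varphi_r(t,T,r),$$
$$(\mathcal T^T_{s,t}\ell)\big(\varphi(s,T,r)\big)=\mathbb E^T_{s,r}\big[\ell(\varphi(t,T,r_t))\big],\qquad s\le t<T.$$
Let $\mathcal K(t,T)$ be the set of convex, non-increasing functions $J(t,T)\to[0,\infty)$. Every member is an increasing limit of Lipschitz members.

**Lemma 2.2.** For $\ell\in\mathcal K(t,T)$, the function $u(s,y)=(\mathcal T^T_{s,t}\ell)(y)\in[0,\infty]$ is convex and non-increasing in $y$. If $\ell$ is Lipschitz, then $u$ is continuous for $s\le t$ and solves $u_s+\frac12\Sigma^2u_{yy}=0$ for $s<t$.

*Proof.* By monotone convergence, we may assume that $\ell$ is Lipschitz. The equation follows from (3) by the change of variable $y=\varphi(s,T,r)$.

For convexity we use Hobson's coupling [9]. Take three independent copies $Y^1,Y^2,Y^3$ of the benchmark forward rate under $Q^T$, started at time $s$ from $y_1<y_2<y_3$. By independence,
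$$(Y^3-Y^2)\,u(\cdot,Y^1)+(Y^2-Y^1)\,u(\cdot,Y^3)-(Y^3-Y^1)\,u(\cdot,Y^2)$$
is a continuous martingale. It vanishes when two copies first meet, and it is non-negative at $t$ if none have met. Its initial value is therefore non-negative, which is convexity. The same argument for $u(\cdot,Y^1)-u(\cdot,Y^2)$ gives monotonicity. □

### 2.2 Dominated models

We call a model *dominated* by the benchmark if it satisfies one of the following conditions.

**(A)** For every $T$, almost surely, $f(t,T)\in J(t,T)$ for all $t<T$, and
$$d\langle f(\cdot,T)\rangle_t\le\Sigma\big(t,T,f(t,T)\big)^2\,dt.$$

**(B)** The benchmark is an Ornstein–Uhlenbeck process, that is, $I=\mathbb R$, $\beta(t,r)=\theta(t)-a(t)r$ and $\sigma=\sigma(t)$. For every $T$, almost surely,
$$\langle f(\cdot,T)\rangle_t\le v(t,T):=\int_0^t\Sigma(s,T)^2\,ds\qquad\text{for all }t\le T.$$

In (B), $\Sigma(t,T)=\sigma(t)\exp(-\int_t^Ta)$ does not depend on the level, and $J(t,T)=\mathbb R$. Neither condition restricts the covariation of different maturities. The benchmark satisfies (A) with equality.

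To treat both conditions at once, define a random probability measure $\pi_{t,T}$ on $J(t,T)$. Under (A), it is the point mass at $f(t,T)$. Under (B), it is the normal law with mean $f(t,T)$ and variance $v(t,T)-\langle f(\cdot,T)\rangle_t$. In both cases $\pi_{t,T}$ has mean $f(t,T)$, and $\pi_{0,T}$ is a point mass.

**Lemma 2.3.** In a dominated model, for $s<t<T$ and $\ell\in\mathcal K(t,T)$,
$$\mathbb E^T[\pi_{t,T}(\ell)\,|\,\mathcal F_s]\le\pi_{s,T}(\mathcal T^T_{s,t}\ell).$$

*Proof.* Again we may assume that $\ell$ is Lipschitz.

• Under (A), Itô's formula and Lemma 2.2 show that the finite variation part of $u(\cdot,f(\cdot,T))$ is
$$\tfrac12u_{yy}\big(d\langle f(\cdot,T)\rangle-\Sigma^2ds\big)\le0.$$
The process is non-negative and continuous up to $t$, hence a $Q^T$-supermartingale.

• Under (B), put $\Gamma(w,y)=\mathbb E[\ell(y+\sqrt w\,\xi)]$, where $\xi$ is standard normal. By the heat equation,
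$$\Gamma\big(v(t,T)-\langle f(\cdot,T)\rangle_{s'},\,f(s',T)\big),\qquad s\le s'\le t,$$
is a non-negative continuous local martingale, hence a supermartingale. Its terminal value is $\pi_{t,T}(\ell)$. Its initial value is $\pi_{s,T}(\mathcal T^T_{s,t}\ell)$, because $\mathcal T^T_{s,t}$ is convolution with the centred normal law of variance $v(t,T)-v(s,T)$. □

## 3 The Decomposition

Fix a horizon $N$. A *portfolio* $\Pi=(\gamma,\ell)$ at date $t$ consists of a finite measure $\gamma$ on $[t,N]$ and a measurable family $\ell(T,\cdot)\in\mathcal K(t,T)$, $t<T\le N$. We require its benchmark value
$$h^\Pi(r)=\int p(t,T,r)\,\gamma(dT)+\int_t^Np(t,T,r)\,\ell\big(T,\varphi(t,T,r)\big)\,dT$$
to be finite for all $r\in I$. Thus $\Pi$ contains bonds and, for each maturity, an option on the forward rate of that maturity. By (1), Lemma 2.1 and dominated convergence, $h^\Pi$ is non-increasing and continuous.

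In a dominated model, put
$$\Pi^*=\int P(t,T)\,\gamma(dT)+\int_t^NP(t,T)\,\pi_{t,T}\big(\ell(T,\cdot)\big)\,dT.$$
For portfolios at date $0$, monotonicity gives
$$f(0,\cdot)\ge\varphi(0,\cdot,r)\quad\Longrightarrow\quad\Pi^*\le h^\Pi(r).\tag{4}$$

A construction below may produce functions $\ell(T,\cdot)$ with infinite values. If $h^\Pi$ is finite on $I$, monotonicity shows that this happens only for a null set of maturities. We replace those functions by $0$, which changes neither $h^\Pi$ nor $\Pi^*$.

With this convention, non-negative measurable mixtures of portfolios are portfolios whenever their benchmark value is finite. Both $h^\Pi$ and $\Pi^*$ are linear under mixing. The next two lemmas show that portfolios also survive the two steps of backward induction.

**Lemma 3.1.** Let $\Pi$ be a portfolio at date $t$ and let $s<t$. Assume that $\mathbb E_{s,r}[e_{s,t}h^\Pi(r_t)]$ is finite for all $r$. Then there is a portfolio $\Pi'$ at date $s$ such that
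$$h^{\Pi'}(r)=\mathbb E_{s,r}[e_{s,t}h^\Pi(r_t)],\qquad D_s\,\Pi'^*\ge\mathbb E[D_t\,\Pi^*|\mathcal F_s],$$
the inequality holding in every dominated model.

*Proof.* Keep $\gamma$. Put $\ell'(T,\cdot)=\mathcal T^T_{s,t}\ell(T,\cdot)$ for $T>t$, and $\ell'(T,\cdot)=0$ otherwise. These functions are convex and non-increasing by Lemma 2.2. For $\mathcal F_t$-measurable $Y\ge0$,
$$\mathbb E[D_tP(t,T)Y|\mathcal F_s]=D_sP(s,T)\,\mathbb E^T[Y|\mathcal F_s].$$
Apply this with $Y=1$ and with $Y=\pi_{t,T}(\ell(T,\cdot))$, use Lemma 2.3 and integrate over $T$. In the benchmark, the definition of $\mathcal T$ gives equality. □

**Lemma 3.2.** Let $\Pi$ be a portfolio at date $t$ and let $g\ge0$. Then there is a portfolio $\Pi^+$ at date $t$ such that
$$h^{\Pi^+}=\max(g,h^\Pi),\qquad(\Pi^+)^*\ge\max(g,\Pi^*),$$
the inequality holding in every dominated model.

*Proof.* • We first note that $\inf h^\Pi\le\Pi^*\le\sup h^\Pi$. Indeed, $f(t,T)\in J(t,T)$. By (1), $P(t,T)$ therefore lies between the limits of $p(t,T,r)$ at the two ends of $I$. Likewise, $\pi_{t,T}(\ell(T,\cdot))$ lies between the limits of $\ell(T,\varphi(t,T,r))$. Both quantities are non-increasing in $r$, so monotone and dominated convergence give the claim.

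Hence we can take $\Pi^+=\Pi$ if $h^\Pi\ge g$ on $I$. Otherwise, if $h^\Pi\le g$ on $I$, we take $\Pi^+=(g\delta_t,0)$.

• In the remaining case, $c=\inf\{r:h^\Pi(r)\le g\}$ belongs to $I$ and $h^\Pi(c)=g$. Write $p^c(T)=p(t,T,c)$ and $\varphi^c(T)=\varphi(t,T,c)$, and define
$$\nu(dT)=p^c(T)\,\gamma(dT)+p^c(T)\,\ell\big(T,\varphi^c(T)\big)\,dT,\qquad\alpha(T)=\frac{\nu((T,N])}{p^c(T)}\ge0.$$
The measure $\nu$ has total mass $g$. Put
$$\Delta(T,y)=\ell(T,y)-\ell\big(T,\varphi^c(T)\big)-\alpha(T)\big(y-\varphi^c(T)\big).\tag{5}$$
This function is convex and non-increasing in $y$, and it vanishes at $y=\varphi^c(T)$.

By (1), the ratio $R(T)=P(t,T)/p^c(T)$ satisfies $R(t)=1$ and $R'=-R\,(f(t,\cdot)-\varphi^c)$. Fubini's theorem gives
$$\int R\,d\nu=g+\int_t^NR'(T)\,\nu((T,N])\,dT=g-\int_t^NP(t,T)\,\alpha(T)\big(f(t,T)-\varphi^c(T)\big)\,dT.$$
The left side equals $\int P(t,T)\gamma(dT)+\int_t^NP(t,T)\ell(T,\varphi^c(T))\,dT$. Since $\pi_{t,T}$ has mean $f(t,T)$, we obtain
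$$\Pi^*=g+\int_t^NP(t,T)\,\pi_{t,T}\big(\Delta(T,\cdot)\big)\,dT.\tag{6}$$

Take $\Pi^+=(g\delta_t,\Delta^+)$, where $\Delta^+=\max(\Delta,0)$ belongs to $\mathcal K(t,T)$ for each $T$. Then (6) gives $(\Pi^+)^*\ge\max(g,\Pi^*)$.

The same computation for a benchmark curve gives
$$h^\Pi(r)=g+\int_t^Np(t,T,r)\,\Delta\big(T,\varphi(t,T,r)\big)\,dT.$$
By Lemma 2.1, the integrand is non-negative for every $T$ if $r\le c$, and non-positive for every $T$ if $r\ge c$. The positive part can therefore be taken inside the integral, and $h^{\Pi^+}=\max(g,h^\Pi)$. □

Both constructions depend only on the benchmark. They are explicit, and so preserve measurable dependence on a parameter.

**Theorem 3.3.** For every contract there is a portfolio $(\gamma,\ell)$ at date $0$ such that, for all $r\in I$,
$$\bar Z_0(r)=\int p(0,T,r)\,\gamma(dT)+\int_0^Np(0,T,r)\,\ell\big(T,\varphi(0,T,r)\big)\,dT,$$
and, in every dominated model,
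$$Z_0\le\int P(0,T)\,\gamma(dT)+\int_0^NP(0,T)\,\ell\big(T,f(0,T)\big)\,dT.$$
In particular, $Z_0\le\bar Z_0(r)$ in every dominated model with $f(0,\cdot)\ge\varphi(0,\cdot,r)$.

*Proof.* The value is given by $Z_n=g_n$ and
$$Z_k=\max\Big\{g_k,\ \mathbb E\Big[\frac{D_{t_{k+1}}}{D_{t_k}}(\kappa_{k+1}+Z_{k+1})\Big|\mathcal F_{t_k}\Big]\Big\}.$$
In the benchmark, $Z_k=\bar Z_k(r_{t_k})$, and $\bar Z_k$ is finite because the maximal discount factor is integrable.

Start with $\Pi_n=(g_n\delta_N,0)$. Given $\Pi_{k+1}$, add $\kappa_{k+1}\delta_{t_{k+1}}$ to its bond part, apply Lemma 3.1, and then apply Lemma 3.2 with $g=g_k$. By induction, the resulting portfolio satisfies $h^{\Pi_k}=\bar Z_k$ and $\Pi_k^*\ge Z_k$. Take $k=0$ and use (4). □

**Remark 3.4.** Consider a Bermudan payer swaption with fixed rate $K\ge0$. Put $\kappa_k=K(t_k-t_{k-1})$. Let $g_k=1$ at the exercise dates and at $N$, and $g_k=0$ otherwise. The swaption price is
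$$Z_0-\sum_{k=1}^n\kappa_kP(0,t_k)-P(0,N).$$
Hence the benchmark gives the largest price among all dominated models with its initial curve. ■

## 4 The Value Function

We first allow consumption only at the dates $t_k=k\delta$, $k=0,\dots,n$, while ruin is still monitored continuously. For a kernel $q$ we write $q(y,u)=\int u(z)\,q(y,dz)$.

**Lemma 4.1.** There are a finite measure $q_0$ and a non-negative kernel $q$ on $[0,\infty)$, of bounded mass, with the following property. Let $u:[0,\infty)\to[0,\infty)$ be non-increasing and right-continuous. Let $w(z)=A+\int_0^zu$, where $A=0$ if $\eta>0$. Then
$$\mathbb E\big[w(y+\mu\delta+\eta B_\delta);\ y+\mu s+\eta B_s\ge0\text{ for all }s\le\delta\big]=A+q_0(u)+\int_0^yq(z,u)\,dz,$$
and $q(\cdot,u)$ is non-increasing and right-continuous. If $\eta>0$, then $q_0=0$.

*Proof.* • For $\eta=0$, let $q_0$ be Lebesgue measure on $[0,\mu\delta]$ and let $q(y,\cdot)$ be the point mass at $y+\mu\delta$.

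• For $\eta>0$, put $\lambda=2\mu/\eta^2\ge0$. Let $\chi$ and $\bar\chi$ be the density and the tail function of $\mu\delta+\eta B_\delta$. The probability of surviving from $y$ and ending above $z$ is
$$\bar\chi(z-y)-e^{-\lambda y}\bar\chi(z+y).$$
It vanishes at $y=0$, and its derivative in $y$ is
$$q(y,z)=\chi(z-y)+e^{-\lambda y}\chi(z+y)+\lambda e^{-\lambda y}\bar\chi(z+y)\ge0.$$
With this density for $q(y,\cdot)$, the identity follows from Fubini's theorem. The kernel has bounded mass and is continuous in $y$ in $L^1(dz)$.

Using $\chi(-y)=e^{-\lambda y}\chi(y)$, we obtain for $c>0$
$$\frac{\partial}{\partial y}\int_0^cq(y,z)\,dz=-\big[\chi(c-y)-e^{-\lambda y}\chi(c+y)\big]-\lambda e^{-\lambda y}\int_0^c(2\chi+\lambda\bar\chi)(z+y)\,dz.$$
The bracket is the transition density of the killed process, so the derivative is non-positive. Since $u$ is a mixture of the functions $\mathbb 1_{[0,c)}$, $0<c\le\infty$, the function $q(\cdot,u)$ is non-increasing. □

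In any model, put $A_n=0$ and $U_n(y)=1$, and define for $k<n$
$$\begin{aligned}
A_k&=\mathbb E\Big[\frac{D_{t_{k+1}}}{D_{t_k}}\big(A_{k+1}+q_0(U_{k+1})\big)\Big|\mathcal F_{t_k}\Big],\\
H_k(y)&=\mathbb E\Big[\frac{D_{t_{k+1}}}{D_{t_k}}\,q(y,U_{k+1})\Big|\mathcal F_{t_k}\Big],\qquad U_k(y)=\max\{1,H_k(y)\}.
\end{aligned}\tag{7}$$
These quantities are bounded by a constant times $\mathbb E[\sup_{s\le t_n}D_s|\mathcal F_{t_k}]/D_{t_k}$. By Lemma 4.1, we can choose versions that are non-increasing and right-continuous in $y$.

**Lemma 4.2.** Let $\delta=1/m$ and $n=m^2$. In every model,
$$V(x)=\lim_{m\to\infty}\Big(A_0+\int_0^xU_0(y)\,dy\Big).$$

*Proof.* • We claim that the value of the discrete problem at date $t_k$ is $A_k+\int_0^xU_k$. This is clear for $k=n$. If it holds for $k+1$, then Lemma 4.1 and the independence of $B$ show that keeping $y\in[0,x]$ at date $t_k$ yields
$$x-y+A_k+\int_0^yH_k(z)\,dz.$$
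Since $H_k$ is non-increasing, the maximum is attained at $y=x\wedge\inf\{z:H_k(z)\le1\}$ and equals $A_k+\int_0^xU_k$. In particular, the discrete values are at most $V(x)$.

• Conversely, let $C$ be any strategy. Put $\tilde C_t=\int_{[0,t]}\mathbb 1_{\mathcal E^C_s}\,dC_s$ and $\zeta=\inf\{t:X_t<C_t\}$. Then $\tilde C\le X$ up to and including time $\zeta$, and $\tilde C$ is constant after $\zeta$.

Fix $\varepsilon\in(0,1)$ and consume $(1-\varepsilon)(\tilde C_{t_k}-\tilde C_{t_{k-1}})$ at date $t_k$, with $\tilde C_{t_{-1}}=0$. The remaining wealth is at least $X-(1-\varepsilon)\tilde C$, which is non-negative up to $\zeta$. If $\zeta<\infty$ and $\tilde C_\zeta>0$, it stays positive for some time after $\zeta$, by continuity of $X$.

On almost every path, therefore, all these payments count once $m$ is large. Their discounted sum is
$$(1-\varepsilon)\int_{[0,m]}D_{\delta\lceil s/\delta\rceil}\,d\tilde C_s.$$
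By Fatou's lemma, the lower limit of the discrete values is at least $(1-\varepsilon)\mathbb E[\int D\,d\tilde C]$. Let $\varepsilon\downarrow0$ and take the supremum over $C$. □

**Theorem 4.3.** Let $\mu,\eta\ge0$. Consider a dominated model with $f(0,T)\ge\varphi(0,T,r)$ for all $T$. Then
$$V(x)\le\bar V(r,x)\qquad\text{for all }x\ge0.$$
If $0\le x\le x'$ and $\bar V(r,x')<\infty$, then also
$$V(x')-V(x)\le\bar V(r,x')-\bar V(r,x).$$
Under (B), it suffices to assume $P(0,T)\le p(0,T,r)$ for all $T$ instead of the condition on $f(0,\cdot)$.

*Proof.* In the benchmark, (7) defines finite functions $\bar A_k(r)$ and $\bar U_k(y,r)$. We construct portfolios $\Pi_k$ and $\Pi_k^y$ at date $t_k$, with horizon $t_n$ and measurable in $y$, such that
$$h^{\Pi_k}=\bar A_k,\qquad\Pi_k^*\ge A_k,\qquad h^{\Pi_k^y}=\bar U_k(y,\cdot),\qquad(\Pi_k^y)^*\ge U_k(y).$$

Start with $\Pi_n=(0,0)$ and $\Pi_n^y=(\delta_{t_n},0)$. To obtain $\Pi_k$, apply Lemma 3.1 to the mixture $\Pi_{k+1}+\int\Pi^z_{k+1}\,q_0(dz)$. To obtain $\Pi^y_k$, apply Lemma 3.1 to $\int\Pi_{k+1}^z\,q(y,dz)$, and then Lemma 3.2 with $g=1$. The four properties follow by induction from (7), since $q_0$ and $q$ are non-negative.

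By (4), $A_0\le\bar A_0(r)$ and $U_0(y)\le\bar U_0(y,r)$ for all $y$. Lemma 4.2, applied in both models, gives the two inequalities.

For the last statement, put $D'_t=D_t\,p(0,t,r)/P(0,t)\ge D_t$. This changes each forward rate by a deterministic amount and leaves the forward measures unchanged. The new model satisfies (B) and has the benchmark initial curve. By (7), $D_{t_k}A_k$ and $D_{t_k}U_k(y)$ are non-decreasing in the process $D$. Hence the bounds for $A_0$ and $U_0$ pass from $D'$ to $D$. □

We always have $V(x')-V(x)\ge x'-x$. So, for finite values, a lump sum that can be consumed immediately without loss in the benchmark can also be consumed without loss in every model of Theorem 4.3.

### 4.1 The Ornstein–Uhlenbeck benchmark

Let $\eta=0$ and, as in [6],
$$dr_t=a(\tilde b-r_t)\,dt+\tilde\sigma\,dW_t,\qquad a,\tilde\sigma>0,\qquad b:=\tilde b-\frac{\tilde\sigma^2}{2a^2}>0.$$
Put $\hat b=\tilde b-\tilde\sigma^2/a^2$ and
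$$G(r)=\int_0^\infty z^{b/a-1}\exp\Big((r-\hat b)z-\frac{\tilde\sigma^2z^2}{4a}\Big)dz,\qquad\Psi(r)=e^{-r/a}G(r).$$
The function $\Psi$ is strictly convex and tends to infinity at both ends of $\mathbb R$. Let $r^*$ be its minimiser and put $\psi(r)=\Psi(r\wedge r^*)/\Psi(r^*)$.

**Proposition 4.4.** Let $\mathcal M(r)$ be the class of all models satisfying
$$P(0,T)\le p(0,T,r),\qquad\langle f(\cdot,T)\rangle_t\le\frac{\tilde\sigma^2}{2a}e^{-2aT}(e^{2at}-1)\qquad(0\le t\le T).$$
Then
$$\max_{\mathcal M(r)}V(x)=\bar V(r,x)=x\psi(r)+\mu\int_0^\infty\mathbb E_{0,r}[e_{0,t}\psi(r_t)]\,dt<\infty.$$
For $x>0$, the equality $V(x)=x+V(0)$ holds throughout $\mathcal M(r)$ if and only if $r\ge r^*$. This equality says that consuming the whole capital at once causes no loss.

*Proof.* • For $\eta=0$, the process $D_{t_k}U_k$ in (7) is the Snell envelope of $D$ on the grid, and $A_0=\mu\delta\sum_{k=1}^n\mathbb E[D_{t_k}U_k]$.

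Let $S(t)$ be the supremum of $\mathbb E[D_\tau]$ over bounded stopping times $\tau\ge t$. It is non-increasing, and $\mathbb E[D_{t_k}U_k]\le S(t_k)$. Rounding stopping times up to the grid shows that $\mathbb E[D_{t_k}U_k]\to S(t)$ for $k=\lceil t/\delta\rceil$. Lemma 4.2 and Fatou's lemma give
$$V(x)=xS(0)+\mu\int_0^\infty S(t)\,dt.$$

• Integration by parts gives $\frac{\tilde\sigma^2}2G''+a(\hat b-r)G'=bG$. Equivalently,
$$L\Psi:=\tfrac{\tilde\sigma^2}2\Psi''+a(\tilde b-r)\Psi'-r\Psi=0.$$
Evaluating at $r^*$ shows that $r^*>0$. The function $\psi\ge1$ has a locally Lipschitz derivative and satisfies $L\psi=-r\mathbb 1_{[r>r^*]}\le0$ almost everywhere. Hence $e_{0,t}\psi(r_t)$ is a supermartingale, and $S(t)\le\mathbb E_{0,r}[e_{0,t}\psi(r_t)]$ in the benchmark.

Next,
$$e_{0,t}=e^{(r_t-r)/a-bt}\exp\Big(-\frac{\tilde\sigma}aW_t-\frac{\tilde\sigma^2}{2a^2}t\Big).$$
The last factor defines a measure $Q$ under which $\{r_t\}$ has long-term mean $\hat b$. For $r<r^*$ and the hitting time $\tau^*$ of $r^*$, the process $e^{-bt}G(r_t)$ is a bounded $Q$-martingale up to $\tau^*$. Thus
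$$\mathbb E_{0,r}[e_{0,\tau^*}]=e^{(r^*-r)/a}\,G(r)/G(r^*)=\psi(r).$$
Stopping at the first entry into $[r^*,\infty)$ after $t$, truncating and using Fatou's lemma gives $S(t)=\mathbb E_{0,r}[e_{0,t}\psi(r_t)]$. Since $\psi(r)\le1+e^{(r^*-r)/a}$, the same change of measure shows that $S(t)=O(e^{-bt})$.

• The benchmark belongs to $\mathcal M(r)$. Theorem 4.3 identifies the maximum and gives $x\le V(x)-V(0)\le x\psi(r)$, with equality on the right in the benchmark. Finally, $\psi(r)=1$ exactly when $r\ge r^*$. □

**Remark 4.5.** In [6], the long-term mean under $Q$ is taken to be $b$ instead of $\hat b$. The barrier computed there therefore exceeds $r^*$ by $\tilde\sigma^2/(2a^2)$. ■

The Markov property of the benchmark is essential in (B). It is not enough that the benchmark be driven by a single Brownian motion.

**Proposition 4.6.** Consider a Gaussian model in which $f(\cdot,T)$ has a deterministic volatility $\varsigma(t,T)\in\mathbb R^d\setminus\{0\}$, continuous in $(t,T)$. Put $v(t,T)=\int_0^t|\varsigma(s,T)|^2ds$. Suppose that this model maximises the value of every contract among all models with the same initial curve and with $\langle f(\cdot,T)\rangle_t\le v(t,T)$. Then its short rate is a Markov process.

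*Proof.* Fix $0<t<N$ and consider the contract with value $\mathbb E[D_t\max\{1,P(t,N)\}]$. In a Gaussian model, $P(t,N)$ is lognormal under $Q^t$, with mean $P(0,N)/P(0,t)$. The value is therefore strictly increasing in the standard deviation of $\log P(t,N)$. In the given model this standard deviation is
$$\Big\|\int_t^N\varsigma(\cdot,T)\,dT\Big\|_{L^2(0,t)}\le\int_t^N\sqrt{v(t,T)}\,dT.\tag{8}$$

Now take the Gaussian model with the same initial curve and one Brownian motion, whose volatility is $\sqrt{v(t-\varepsilon,T)/\varepsilon}$ at times in $[t-\varepsilon,t]$ for $T\ge t$, and zero otherwise. It satisfies the variance bounds. Its standard deviation tends to the right side of (8) as $\varepsilon\downarrow0$.

So equality must hold in (8) for all $t<N$. By continuity, $\varsigma(\cdot,T)$ is then a multiple of $\varsigma(\cdot,t)$ on $[0,t]$ for each $T\ge t$. Consequently, $\mathbb E[\rho_T|\mathcal F_t]$ is an affine function of $\rho_t$, and the Gaussian process $\rho$ is Markov. □

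**Example 4.7.** Let $\eta=0$, $a=1$, $\tilde\sigma=2$ and $\tilde b=4$, as in [6]. Then $G(r)=\int_0^\infty ze^{rz-z^2}dz$, and the equation $G'=G$ gives $r^*\approx0.494$.

Consider $\rho=4+\sum_{i=1}^dy^i$ with any number of independent factors
$$dy^i_t=-a_iy^i_t\,dt+\sigma_i\,dW^i_t,\qquad a_i\ge1,\qquad\sum_i\sigma_i^2\le4.$$
Condition (A) holds, and
$$f(0,T)=4+\sum_iy^i_0e^{-a_iT}-\frac12\sum_i\sigma_i^2\Big(\frac{1-e^{-a_iT}}{a_i}\Big)^2\ge\varphi(0,T,r)$$
for $r=4-\sum_i(y^i_0)^-$. Hence $V(x)\le\bar V(r,x)$. In particular, the whole capital can be consumed at once without loss whenever $\sum_i(y^i_0)^-\le3.5$, regardless of $d$. ■

**Example 4.8.** Take the benchmark $dr_t=(\vartheta-ar_t)\,dt+\sigma\sqrt{r_t}\,dW_t$ with $a>0$ and $2\vartheta\ge\sigma^2$. Let $F_a$ solve $F'=1-aF-\sigma^2F^2/2$ with $F(0)=0$. With $F_a$ evaluated at $T-t$,
$$\varphi=\vartheta F_a+F_a'r,\qquad\Sigma(t,T,y)^2=\sigma^2F_a'\,(y-\vartheta F_a).$$
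Let $\rho=\sum_iy^i$ be a finite sum of independent positive processes of the same kind, with parameters $(\vartheta_i,a_i,\sigma)$. Assume that $a_i\ge a$ and $\sum_i\vartheta_iF_{a_i}\ge\vartheta F_a$.

The function $z=a+\sigma^2F_a$ solves $z'=\sigma^2+(a^2-z^2)/2$ with $z(0)=a$, so it increases with $a$. Since $F_a'=\exp(-\int z)$, it follows that $F'_{a_i}\le F'_a$. Therefore
$$\frac{d\langle f(\cdot,T)\rangle_t}{dt}=\sigma^2\sum_i(F'_{a_i})^2y^i_t\le\sigma^2F_a'\big(f(t,T)-\vartheta F_a\big),$$
and (A) holds. Whenever $f(0,\cdot)\ge\varphi(0,\cdot,r)$, Theorem 4.3 bounds the multi-factor dividend value, for a Brownian wealth with non-negative drift, by the one-factor value studied in [2]. ■
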